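\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Egalitarian Currency Networks with Asymptotically Optimal Liquidity for Small Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\pagestyle{plain}

\maketitle

\begin{abstract}
A currency network consists of overlapping communities, each with its own coin. Shahaf, Shapiro and Talmon proposed such networks as a grassroots form of egalitarian money. They left open how liquid these networks are, whether liquidity would drive communities to merge, and how they withstand sybils. Here we study these questions in the random-trade model of credit networks, with divisible coins that trade 1:1. With $t$ coins per agent, a small payment of size $s$ between random agents in a large single currency fails with probability about $s/t$. We show that no system defined by a permitted set of nonnegative balances can lower this, asymptotically, below $\frac89\cdot s/t$. Our main theorem shows that currency networks with communities of bounded size come arbitrarily close to this limit, and so are \emph{more} liquid than the single currency into which they could merge. Each agent mints one coin per time step, in communities formed by short walks in a trust graph, whose genuine part is assumed to be a large and sufficiently good expander. The guarantee survives any number of sybils that withhold coins and refuse to relay payments, and their net spending is bounded in terms of the trust placed in them. Bilateral credit networks never beat the single currency on this measure, and every asymptotically optimal system lowers the Gini coefficient of balances from $1/2$ to $2/5$. We also show that in every connected network, myopic minting of the scarcest coin makes payments within communities, in the limit, at least as liquid as in a single currency.
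\end{abstract}

\section{Introduction}

A coin is useful only if it can be spent. Shahaf, Shapiro and Talmon~\cite{sst} introduced \emph{currency networks}, in which communities issue their own currencies and strangers pay each other through chains of common members. They proposed \emph{joint egalitarian minting}, under which every agent mints one coin per time step across all of its communities. For two communities, they gave conditions under which exchange rates tend to 1:1 and each agent receives an equal share of the created value.

Equal shares do not yet make the network a good medium of exchange, since a chain payment may fail even when the payer has enough money. The authors of~\cite{sst} therefore ask for a study of liquidity, which they suggest could be the main reason for communities to merge. They also single out the integration of joint egalitarian minting with sybil resilience as the most important direction left open. The two concerns seem to pull in opposite directions. A single currency permits every transfer that its holders can afford, but it grants a full income to every fake identity. Small communities limit the exposure to fake identities, but they forbid many transfers.

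In this paper we show that, on well-connected trust graphs, the two goals are compatible. We use the standard model of liquidity in credit networks~\cite{dggp,gr}. Coins are divisible and trade 1:1, payments are requested at random and at symmetric rates, and failures are measured in the uniform steady state of a given money supply. The \emph{failure rate} of a pair of agents is the probability that a small payment between them fails, divided by its size. For $n$ agents sharing a single currency, with $t$ coins per agent, it equals $(1-1/n)/t$. Our results on the failure rate, averaged over all pairs, are outlined below:

\begin{itemize}
\item \textbf{A limit to liquidity:}
Consider any system that accepts a payment exactly when the resulting balances lie in a fixed set of nonnegative vectors. This covers credit networks, currency networks, and centrally imposed caps on the wealth of agents or groups. Its average failure rate is at least $(8/9-2/\sqrt n)/t$ (Theorem~\ref{thm:limit}).

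\item \textbf{Grassroots optimality:}
For every $\varepsilon>0$, an explicit joint egalitarian minting regime has average failure rate at most $(8/9+\varepsilon)/t$ on every large and sufficiently good expander (Theorem~\ref{thm:main}). Its communities are walks in the trust graph, of a length bounded in terms of $\varepsilon$ alone. About $3/4$ of the money is minted by walks on two agents, $1/8$ by walks on three, $3/64$ by walks on four, and so on. Communities of more than two members are essential, as bilateral networks never improve on the single currency (Observation~\ref{ob:bench}).

\item \textbf{Sybil resilience:}
Only the genuine part of the trust graph needs to be an expander. The bound holds among the genuine agents even if arbitrarily many sybils keep any coins they can hold and refuse to relay payments. In a $D$-regular trust graph, the net spending of all sybils up to time $t$ is at most $2t/D$ coins for each edge that joins them to a genuine agent.

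\item \textbf{Equality:}
Whenever large systems approach the limit $8/9$, their balances approach one and the same distribution, a triangular one with Gini coefficient $2/5$. A single currency has exponentially distributed balances, with Gini coefficient $1/2$.
\end{itemize}

It may seem odd that forbidding transfers can reduce failures. The reason is that random trade in a single currency concentrates money, and leaves many agents with almost none. Overlapping communities guarantee every large group of agents a minimal total balance, namely the coins of the communities that lie inside the group. Community sizes thus determine a lower bound on the Lorenz curve of the economy. The Lorenz curve that is best for liquidity turns out to have a power series with nonnegative coefficients, and these tell us how much to mint in communities of each size.

We also consider networks whose communities are given in advance. If the network is connected and each agent myopically mints its scarcest coin, then the failure rate between any two members of a community is at most $(1+o(1))/t$ as $t\to\infty$, however small the intersections between communities are (Theorem~\ref{thm:myopic}).

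\subsection{Organization}

Section~\ref{section:model} defines liquidity in currency networks. Section~\ref{section:myopic} analyzes myopic minting in a given network, and Section~\ref{section:limit} proves the limit of $8/9$. Section~\ref{section:main} presents the minting regime that approaches this limit and proves the main theorem. The last two of these sections do not depend on Section~\ref{section:myopic}.

\subsection{Related Work}

The steady-state model is due to Dandekar, Goel, Govindan and Post~\cite{dggp}. They compared credit networks with a centralized currency, and showed that stars and complete graphs lose at most a constant factor. Goel, Khanna, Raghvendra and Zhang~\cite{gkrz} bounded average liquidity in terms of edge expansion. Goel and Ramseyer~\cite{gr} introduced the continuous model and related it to volumes of zonotopes and to effective resistance. Ramseyer, Goel and Mazi\`eres~\cite{rgm} allowed arbitrary constraints on balances, and showed that limits on individual agents achieve the optimal tradeoff between liquidity and capital up to a constant factor. For small payments, we determine the optimal constant, and find that it is strictly better than that of a centralized currency.

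Mathematically, the closest model is that of Pickhardt~\cite{pick}, who studies the polytope of feasible balances in networks of multi-party payment channels. He shows that larger channels widen cuts in expectation, and argues that they are therefore preferable. Our results show that the largest polytope is not the one in which small payments fail least often.

Measuring an attack by the edges between genuine agents and sybils is standard~\cite{sybilguard}, and credit networks are known to bound losses by the credit across this cut~\cite{dggp}. Our bound on sybil spending is of the same kind; what is new is that it can be had together with optimal liquidity. Entropy arguments for the distribution of money appear in~\cite{dy,kfh}, and Minkowski sums of simplices were studied by Postnikov~\cite{post}. Other tools are credited where they are used.

\section{Liquidity in a Currency Network}\label{section:model}

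We use the currency networks of~\cite{sst}, with divisible coins. For a vector $b\in\R^V$ and a set $B\subseteq V$ we write $b(B)=\sum_{v\in B}b_v$. We denote by $\Delta_B$ the convex hull of the unit vectors $e_v$, $v\in B$.

\begin{definition}[Currency Network]
A \emph{currency network} consists of a set $V$ of $n\geq2$ agents, nonempty communities $V^1,\dots,V^k\subseteq V$, and a \emph{supply} $c\in\R^k_{\geq0}$, with total $M=\sum_ic_i$. A \emph{configuration} divides the $c_i$ coins of each currency $i$ among the members of $V^i$. The \emph{balance} $b_v$ is the total amount held by $v$. The set of possible balance vectors is thus
$$P(c)=\sum_{i}c_i\Delta_{V^i}\ .$$
\end{definition}

A direct payment transfers coins of a currency between two members of its community. A \emph{chain payment} is a path of direct payments of equal size, possibly in different currencies. A payment may be split among several chains. As in credit networks, only balances matter.

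\begin{observation}[Feasible Payments]\label{ob:poly}
We have
\begin{equation}\label{eq:poly}
P(c)=\Big\{b:\ b(V)=M,\quad b(B)\geq\sum_{i:\,V^i\subseteq B}c_i\ \text{ for all }B\subseteq V\Big\}\ .
\end{equation}
In a configuration with balances $b$, agent $u$ can pay $s$ to $v$ if and only if $b+s(e_v-e_u)\in P(c)$.
\end{observation}

\begin{proof}
Equation~\eqref{eq:poly} is the fractional form of Hall's theorem; see~\cite[Section 6]{post}. The condition on payments is clearly necessary. Conversely, take a configuration with the new balances. Its difference from the current one is a flow of value $s$ from $u$ to $v$ in the bipartite graph of agents and communities, where a decrease in a holding flows from the agent to the community and an increase flows back. Decompose this flow into paths and cycles. The paths are chain payments, and together they take from no agent more of a currency than it holds.
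\end{proof}

\subsection{Failure Rates}

In order to compare currency networks with other designs, we allow any set of balances, in the spirit of~\cite{rgm}. The volume $\vol$ of a set of vectors with a common sum is its $(n-1)$-dimensional Lebesgue measure after one coordinate is deleted.

\begin{definition}[Monetary System]
A \emph{monetary system} with $M$ coins is a compact set $K\subseteq M\Delta_V$ of positive volume. A payment succeeds if the resulting balance vector lies in $K$. Otherwise it fails and has no effect.
\end{definition}

Suppose that payments are requested independently at random, and that a payment from $u$ to $v$ is as likely as the same payment from $v$ to $u$. Payments are translations, and each is undone by its opposite, so the uniform distribution on $K$ is stationary. Following~\cite{dggp,gr,rgm}, we measure liquidity under this distribution. When the supply grows over time, we evaluate each supply in its own steady state.

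\begin{definition}[Failure Rate]
Let $b$ be uniform on $K$. The \emph{failure probability} of a payment of size $s$ from $u$ to $v$, and the \emph{failure rate} of the pair, are
$$F_s(u,v)=\Pr\big[b+s(e_v-e_u)\notin K\big]\ ,\qquad \rho(u,v)=\liminf_{s\downarrow0}\frac{F_s(u,v)}{s}\ .$$
We write $\bar\rho$ for the average of $\rho(u,v)$ over all pairs $u\neq v$.
\end{definition}

For a currency network, put $Z(c)=\vol P(c)$. This is positive exactly when the communities with positive supply form a connected hypergraph on $V$. We use two classical facts~\cite{schneider}. By Minkowski's theorem on mixed volumes, $Z$ is a homogeneous polynomial of degree $n-1$ with nonnegative coefficients. By the Brunn--Minkowski inequality, $Z^{1/(n-1)}$ is concave on $\R^k_{\geq 0}$, and hence so is $\log Z$.

\begin{definition}[Scarcity]
If $Z(c)>0$, the \emph{scarcity} of currency $i$ is $\sigma_i(c)=\partial\log Z(c)/\partial c_i$.
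\end{definition}

To explain the name, let $v\in V^i$ and $s\leq c_i$. The balance vectors of configurations in which $v$ holds at least $s$ coins of currency $i$ form the set $P(c-se_i)+se_v$. So the probability that $v$ cannot collect $s$ such coins by 1:1 swaps is $s\sigma_i+O(s^2)$. This is the same for all members, and each of them can observe it.

Throughout, $J$ is the $n\times n$ matrix with all entries $1/n$. A symmetric stochastic matrix $W$ on $V$ is a \emph{$\lambda$-expander} if $\|W-J\|\leq\lambda<1$ in operator norm.

\begin{proposition}\label{prop:basic}
In a currency network with $Z(c)>0$:
\begin{enumerate}[label=(\alph*)]
\item $F_s(u,v)\leq s\rho(u,v)$ for all $s>0$.
\item If $u,v\in V^i$ then $\rho(u,v)\leq\sigma_i$, with equality if $V^i=\{u,v\}$.
\item For every $\lambda$-expander $W$,
$$\bar\rho\leq\frac{1}{(1-\lambda)(n-1)}\sum_{u,v}W_{uv}\,\rho(u,v)\ .$$
\end{enumerate}
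\end{proposition}

\begin{proof}
Parts (a) and (b) are trivial if $u=v$. Otherwise, slice $P=P(c)$ into chords parallel to $e_v-e_u$. Let $\tau(y)$ be the length, in units of this vector, of the chord over a point $y$ of the projection $Y$ of $P$. Normalize the measure on $Y$ so that $\vol P=\int_Y\tau$. Then
$$F_s(u,v)=\frac{\int_Y\min(s,\tau)}{\vol P}\ ,\qquad \vol\big(P+s\Delta_{\{u,v\}}\big)=\vol P+s|Y|\ .$$
Hence $\rho(u,v)=|Y|/\vol P$, and (a) follows. So does (b), as $\Delta_{\{u,v\}}\subseteq\Delta_{V^i}$.

For (c), the projections of the facets of $P$ cover $Y$ twice. Thus $\rho(u,v)=\sum_\nu\alpha_\nu|\nu_u-\nu_v|$, where $\nu$ ranges over the facet normals and the numbers $\alpha_\nu\geq0$ do not depend on $u,v$. Also,
$$|\nu_u-\nu_v|=\int_\R\big(\mathbf 1[\nu_u>z]-\mathbf 1[\nu_v>z]\big)^2dz\ .$$
It therefore suffices to prove (c) with $(f_u-f_v)^2$ in place of $\rho(u,v)$, for every $f\in\R^V$. In that case it reads $f^T(I-W)f\geq(1-\lambda)f^T(I-J)f$, which holds since $\|W-J\|\leq\lambda$.
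\end{proof}

\subsection{Two Benchmarks}

Merging all communities yields the \emph{single currency} $K=M\Delta_V$. At the other extreme are \emph{credit networks}, whose communities have two members. The following is a consequence of known facts about these cases~\cite{dggp,gr}.

\begin{observation}\label{ob:bench}
In a single currency, $F_s(u,v)=1-(1-s/M)^{n-1}$ for $u\neq v$ and $s\leq M$, so $\bar\rho=(n-1)/M$. Every connected credit network has $\bar\rho\geq(n-1)/M$.
\end{observation}

\begin{proof}
In a single currency the payment succeeds on a translate of $(M-s)\Delta_V$. In a credit network, $Z$ is the spanning tree polynomial, so by the preceding proof and Kirchhoff's formula $\rho$ is the effective resistance for conductances $c_i$. Let $\lambda_1,\dots,\lambda_{n-1}$ be the nonzero eigenvalues of the Laplacian, which sum to $2M$. Then $\bar\rho=\frac{2}{n-1}\sum_j1/\lambda_j\geq(n-1)/M$, by Cauchy--Schwarz.
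\end{proof}

\section{Myopic Minting in a Given Network}\label{section:myopic}

Here we first take the communities as given. The myopic agents of~\cite{sst} mint their most valuable coin. We let them value a coin by how hard it is to obtain.

\begin{definition}[Myopic Minting]
Let $c(t)$ be the supply at time $t$. Minting is \emph{myopic} if $c(t+1)$ arises from $c(t)$ by every agent $v$ minting one coin, in a currency that maximizes $\sigma_i(c(t))$ among those with $v\in V^i$. Ties may be resolved in any way.
\end{definition}

The total supply is then $M_t=M_0+nt$. By Euler's identity, $\sum_ic_i\sigma_i=n-1$, so under any regime some currency has scarcity at least $(n-1)/M_t$. Myopic minting approaches this value, which is the failure rate of the single currency.

\begin{theorem}\label{thm:myopic}
Consider a connected currency network under myopic minting, in which every community has at least two members and starts with at least one coin. If $0<\varepsilon\leq1$ and $t\geq32(M_0+n^2\log M_t)/\varepsilon^2$, then for every $i$ and all $u,v\in V^i$, at time $t$,
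$$\rho(u,v)\leq\sigma_i\leq(1+\varepsilon)\frac{n-1}{M_t}\ .$$
\end{theorem}

The key point is that the supply of largest volume can always be minted in an egalitarian way. This follows from an analogue of Foster's theorem on resistances~\cite{foster}. The remaining steps parallel the sequential construction of optimal designs in statistics~\cite{wynn}.

\begin{proof}
Put $d=n-1$. For a nonempty set $S$ of currencies let $V(S)=\bigcup_{i\in S}V^i$. The polytope $\sum_{i\in S}c_i\Delta_{V^i}$ has dimension at most $|V(S)|-1$. Scaling these supplies by a large factor $s$ therefore gives volume $O(s^{|V(S)|-1})$. As $Z$ has nonnegative coefficients, its degree in these variables is at most $|V(S)|-1$, and so
\begin{equation}\label{eq:foster}
\sum_{i\in S}c_i\sigma_i(c)\leq|V(S)|-1\qquad\text{whenever }Z(c)>0\ .
\end{equation}
Let $c^*$ maximize $Z$ among supplies of total $n$. The scarcities $\sigma_i(c^*)$ are equal on the support of $c^*$, so by Euler's identity they equal $d/n$ there. Thus \eqref{eq:foster} gives $\sum_{i\in S}c_i^*\leq\frac nd(|V(S)|-1)\leq|V(S)|$. By \eqref{eq:poly}, $c^*$ has a configuration in which every agent has balance $1$. Consequently, for every $c$ with $Z(c)>0$,
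\begin{equation}\label{eq:greedy}
\sum_v\max_{i:\,v\in V^i}\sigma_i(c)\geq\sum_ic^*_i\sigma_i(c)\ .
\end{equation}

The function $R(c)=(Z(c)/Z(c^*))^{1/d}$ is concave and homogeneous of degree one. Hence $\nabla R(c)\cdot c^*\geq R(c^*)=1$, that is, the right side of \eqref{eq:greedy} is at least $d/R(c)$. Write $R_t=R(c(t))$. Since $Z$ has nonnegative coefficients, it is at least its linearization in any nonnegative direction, so
$$R_{t+1}^d\geq R_t^d\,(1+d/R_t)\ .$$
It follows that $\log(R_{t+1}/R_t)\geq1/(R_t+d)$, and that $R_{t+1}-R_t\geq R_t/(R_t+d)$. Thus $R_t+d\log R_t$ grows by at least $1$ in every step.

If $w\in A\cap B$ then $\Delta_{A\cup B}+e_w\subseteq\Delta_A+\Delta_B$. By connectivity, $P(c(0))$ contains a translate of $\Delta_V$, whereas $P(c^*)\subseteq n\Delta_V$. So $R_0\geq1/n$. Also $R_t\leq\mu:=M_t/n$, by the choice of $c^*$. We conclude that $R_t\geq t-d\log M_t$, and hence
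$$\mu-R_t\leq\frac{M_0}{n}+d\log M_t\leq\frac{\varepsilon^2\mu}{32n}\ .$$
With $z=\varepsilon/4$, this gives $d\log(\mu/R_t)\leq z^2$.

Finally, let $s=zM_t/d$. By the choice of $c^*$ once more,
$$1+s\sigma_i(c(t))\leq\frac{Z(c(t)+se_i)}{Z(c(t))}\leq\Big(\frac{\mu}{R_t}\Big)^d\Big(1+\frac{s}{M_t}\Big)^d\leq e^{z^2+z}\leq1+z(1+4z)\ .$$
This is the bound on $\sigma_i$, and Proposition~\ref{prop:basic}(b) gives the bound on $\rho$.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:myopic}, suppose that $W$ is a $\lambda$-expander and that any two agents with $W_{uv}>0$ share a community. Then $\bar\rho\leq(1+\varepsilon)/((1-\lambda)t)$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:basic}(c).
\end{proof}

\begin{remark}
The history is asymptotically just in the sense of~\cite{sst} even if coins are valued at the rates $\sigma_i/\sigma_j$. Indeed, at large times the coins that an agent has inherited or minted make up at most a fraction $(1+\varepsilon)(M_0+t)/M_t$ of the total value $\sum_ic_i\sigma_i$. These $n$ fractions sum to $1$, so each tends to $1/n$.
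\end{remark}

\section{How Liquid Can Money Be?}\label{section:limit}

So far, the single currency has served as the target. We now ask how much better any monetary system could be. The answer is governed by the triangular density
$$f^*(x)=\tfrac23\big(1-\tfrac x3\big)\ \text{ for }0\leq x\leq3\ ,\qquad f^*(x)=0\ \text{ otherwise}\ ,$$
which has mean $1$ and satisfies $\int(f^*)^2=4/9$.

\begin{theorem}\label{thm:limit}
Every monetary system with $n$ agents and $nt$ coins satisfies
$$t\bar\rho\geq\frac89-\frac{2}{\sqrt n}\ .$$
Furthermore, consider a sequence of systems with $n\to\infty$ and $t\bar\rho\to8/9$. Then the empirical distribution of the balances $b_v/t$ converges weakly, in probability, to the distribution with density $f^*$, and its Gini coefficient converges in probability to $2/5$.
\end{theorem}

Intuitively, if the difference between two balances is often near zero, then something must prevent it from drifting away, and only failed payments can do so. But $n$ nonnegative balances with a fixed sum cannot all be far apart. The resulting problem, of minimizing $\int f^2$ under a moment constraint, is of the type solved by Hodges and Lehmann~\cite{hl}.

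\begin{proof}
By scaling, assume $t=1$. Let $h=2/\sqrt n$, and let $\Phi$ be the distribution function of the density $\kappa(x)=\max(h-|x|,0)/h^2$. Fix $u\neq v$ and put $K'=K+s(e_v-e_u)$. As $0\leq\Phi\leq1$,
$$\E\,\Phi(b_v-b_u+2s)-\E\,\Phi(b_v-b_u)\leq\frac{\vol(K'\setminus K)}{\vol K}=F_s(u,v)\ .$$
Dividing by $s$ and letting $s\downarrow0$, we obtain $\rho(u,v)\geq2\,\E\,\kappa(b_v-b_u)$.

Define $f_b(x)=\frac1{nh}\sum_v\mathbf 1[b_v\leq x<b_v+h]$. This is a probability density on $[0,\infty)$ with mean $1+h/2$, and $\int f_b^2=n^{-2}\sum_{u,v}\kappa(b_v-b_u)$. Removing the terms with $u=v$ gives
$$\bar\rho\geq2\,\E\int f_b^2-\frac{2}{nh}\ .$$
Since $f^*(x)\geq\frac23(1-\frac x3)$ for all $x\geq0$, we have $\int f_bf^*\geq\frac49-\frac h9$. Therefore
$$\int f_b^2=\int(f_b-f^*)^2+2\int f_bf^*-\frac49\geq\int(f_b-f^*)^2+\frac49-\frac{2h}9\ ,$$
and so
$$\bar\rho\geq\frac89-\frac2{\sqrt n}+2\,\E\int(f_b-f^*)^2\ .$$
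This proves the first claim.

If $\bar\rho\to8/9$ and $n\to\infty$, then $\|f_b-f^*\|_2\to0$ in probability. Both functions are probability densities, so $\|f_b-f^*\|_1=2\int_0^3\max(f^*-f_b,0)\to0$ as well. As $h\to0$, weak convergence follows. The Gini coefficient of a distribution function $G$ on $[0,\infty)$ with mean $1$ is $1-\int_0^\infty(1-G)^2$. The integrand is at most $\min(1,x^{-2})$, so by dominated convergence the coefficient tends to $1-\int_0^3(1-x/3)^4dx=2/5$.
\end{proof}

\section{Optimal Liquidity via Joint Egalitarian Minting}\label{section:main}

Theorem~\ref{thm:limit} tells us what the balances of an optimal system must look like. The Lorenz curve of $f^*$, that is, the share of the money held by the poorest fraction $p$ of the agents, is
$$L^*(p)=3p-2+2(1-p)^{3/2}=\sum_{m\geq2}\ell_mp^m=\tfrac34p^2+\tfrac18p^3+\tfrac3{64}p^4+\cdots\ .$$
Here $\ell_m=2\big|\binom{3/2}{m}\big|>0$, $\sum_m\ell_m=1$, and $\sum_mm\ell_m=(L^*)'(1)=3$. Now $p^m$ is also the probability that $m$ random agents all lie in a given set of density $p$. In view of \eqref{eq:poly}, this suggests minting a fraction $\ell_m$ of the money in random communities of $m$ agents. Walks in a trust graph will play the role of these communities.

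\subsection{Walk Minting}

\begin{definition}[Trust Graph]
A \emph{trust graph} is a symmetric stochastic matrix $W$ on a finite set $\Omega$ of identities. A set $V\subseteq\Omega$ of $n$ identities is \emph{genuine}. We call all other identities, including corrupt people, \emph{sybils}. The \emph{attack weight} is $g=\sum_{u\in V,\,v\notin V}W_{uv}$. The \emph{genuine part} $W^\circ$ is the restriction of $W$ to $V$, with the missing mass of each row added to its diagonal entry.
\end{definition}

For example, $W$ may be the adjacency matrix of a $D$-regular graph, divided by $D$. Then $g$ is the number of edges leaving $V$, divided by $D$, and $W^\circ$ replaces each such edge by a loop.

\begin{definition}[Walk Minting]
Fix $r\geq2$. Put $w_m=\ell_m$ for $3\leq m\leq r$, and $w_2=1-\sum_{m=3}^r\ell_m$. Under \emph{walk minting of order $r$}, each walk $(v_1,\dots,v_m)$ in the trust graph, $2\leq m\leq r$, has its own currency, with community $\{v_1,\dots,v_m\}$. Initially there are no coins. At every time step, $v_1$ mints
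$$w_m\,W_{v_1v_2}W_{v_2v_3}\cdots W_{v_{m-1}v_m}$$
coins of this currency.
\end{definition}

Each identity mints exactly one coin per step in total, so this is a joint egalitarian regime. It is local and makes no reference to which identities are genuine. In a $D$-regular graph, each identity belongs to at most $r^2D^{r-1}$ communities. We assume that the prescribed rates are enforced in every community that has a genuine member. For later use, we note that
\begin{equation}\label{eq:weights}
\sum_m(m-1)w_m\leq2\ ,\qquad L_r(p):=\sum_mw_mp^m\geq L^*(p)\quad\text{on }[0,1]\ ,
\end{equation}
since $w$ is obtained from $\ell$ by moving mass to $m=2$.

We call a currency \emph{pure} if all members of its community are genuine, and \emph{mixed} if some but not all are. Sybils may hold mixed coins and cannot be relied upon to relay payments. We therefore measure liquidity without their help.

\begin{definition}[Residual Network]
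Given any configuration at time $t$, its \emph{residual network} is the currency network on $V$ obtained by deleting all sybils, together with the coins they hold and the communities that become empty.
\end{definition}

That is, a residual network has the whole supply of each pure currency, and an arbitrary part of the supply of each mixed one. When there are no sybils, it is the entire network.

\begin{observation}[Bounded Sybil Spending]\label{ob:sybil}
Under walk minting, whatever payments are made, the genuine agents together hold between $(n-2g)t$ and $(n+2g)t$ coins at time $t$.
\end{observation}

\begin{proof}
The genuine agents have minted $nt$ coins. They can gain at most the mixed coins minted by sybils, and lose at most the mixed coins minted by themselves. A walk that starts at a sybil and meets $V$ has a step from $\Omega\setminus V$ into $V$. As $W$ is doubly stochastic, the products $W_{v_1v_2}\cdots W_{v_{m-1}v_m}$ over all walks with such a step at a given position sum to $g$. So sybils mint at most $\sum_m(m-1)w_mg\leq2g$ mixed coins per step. The same argument applies to the genuine agents.
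\end{proof}

Next we show that walks behave like independent samples. This is a variant of the usual estimate for expander walks~\cite{afwz}. We need a small relative error for sets of all sizes, also in the presence of sybils.

\begin{proposition}\label{prop:walk}
Suppose that $W^\circ$ is a $\lambda$-expander and $n\geq1/\lambda$. Then $g\leq2\lambda n$. Moreover, let $B\subseteq V$ have size $\beta n$, and let $(v_1,\dots,v_m)$, $m\geq2$, be a random walk according to $W$, with $v_1$ uniform on $V$. Let $\pi_m(B)$ be the probability that it stays in $B$. Let $\chi_m(B)$ be the probability that it starts in $B$, stays in $V$, and does not stay in $B$. Then
$$\pi_m(B)\geq\beta^m-2m^2\lambda\ ,\qquad\chi_m(B)\geq(1-5m^2\lambda)(\beta-\beta^m)\ .$$
\end{proposition}

\begin{proof}
The mass added to any diagonal entry is at most $W^\circ_{vv}\leq\lambda+1/n\leq2\lambda$. This gives $g\leq2\lambda n$.

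Consider first the walk according to $W^\circ$, which is stationary and reversible. Let $a_j$ be the probability that $v_1,\dots,v_j\in B$, and let $\psi_j(v)$ be this probability given $v_1=v$. Under the uniform measure on $V$, $a_{j+1}=\langle\mathbf 1_B,W^\circ\psi_j\rangle$. The function $\psi_j$ takes values in $[0,1]$ and has mean $a_j$, so its variance is at most $a_j(1-a_j)\leq\beta\cdot j(1-\beta)$. Hence $|a_{j+1}-\beta a_j|\leq\lambda\sqrt j\,\beta(1-\beta)$, and by induction
$$|a_m-\beta^m|\leq m^2\lambda\,\beta(1-\beta)\ .$$

Couple the two walks so that they agree until the $W$-walk leaves $V$, at which step the $W^\circ$-walk uses an added loop. Given the value of any single $v_j$, the $W^\circ$-walk uses an added loop with probability at most $2m\lambda$, as we see by running it forwards and backwards from $v_j$. Thus $\pi_m(B)\geq a_m-2m\lambda\geq\beta^m-2m^2\lambda$.

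A $W^\circ$-walk that starts in $B$ and does not stay there visits both $B$ and $V\setminus B$. The smaller of these sets has density at most $2\beta(1-\beta)$. The probability of visiting it and also using an added loop is therefore at most $m\cdot2\beta(1-\beta)\cdot2m\lambda$. So
$$\chi_m(B)\geq\beta-a_m-4m^2\lambda\beta(1-\beta)\geq\beta-\beta^m-5m^2\lambda\beta(1-\beta)\ .$$
As $\beta(1-\beta)\leq\beta-\beta^m$, the claim follows.
\end{proof}

\subsection{Volumes and Lorenz Curves}

Failure rates are derivatives of $\log Z$. Since $\log Z$ is concave, we can bound their average by comparing two volumes, and it suffices to know these up to a factor $e^{o(n)}$.

\begin{definition}[Lorenz Polytope]
Let $L$ be convex and continuously differentiable on $[0,1]$, with $L(0)=0$. For $|B|=\beta n$, put $E_L(B)=n(\beta L(1)-L(\beta))$. The \emph{Lorenz polytope} of $L$ is
$$K_n(L)=\{z\in\R^V:\ z(V)=0,\quad z(B)\geq-E_L(B)\text{ for all }B\subseteq V\}\ .$$
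\end{definition}

After adding $L(1)$ to each coordinate, this is the set of vectors with sum $nL(1)$ in which every fraction $\beta$ of the agents holds at least $nL(\beta)$. We write $H(L)=\int_0^1\log L''$ when this is defined. In the next two proofs, $x_{(1)}\leq\dots\leq x_{(n)}$ are the sorted coordinates of a vector $x$, and
$$y_j=n\big(L(\tfrac jn)-L(\tfrac{j-1}n)\big)$$
is the mean of $L'$ on $[\frac{j-1}n,\frac jn]$.

\begin{proposition}\label{prop:lower}
If $L''$ is continuous and positive on $[0,1]$, then
$$\liminf_{n\to\infty}\tfrac1n\log\vol K_n(L)\geq H(L)\ .$$
\end{proposition}

\begin{proof}
Let $a=\frac12\min L''$. As $L(p)-ap^2$ is convex, $E_L(B)\geq an\beta(1-\beta)$. Let $X_v=L'(U_v)$, where the $U_v$ are independent and uniform on $[0,1]$. The density of $X$, evaluated at $X$, is $\prod_v1/L''(U_v)$.

Fix $\gamma>0$. Let $T$ be the set of $x\in[L'(0),L'(1)]^V$ at which this density is at most $e^{-n(H(L)-\gamma)}$ and $|x_{(j)}-y_j|\leq\gamma$ for all $j$. By the law of large numbers and the Glivenko--Cantelli theorem, $\Pr[X\in T]\geq1/2$ for large $n$. So the $n$-dimensional measure of $T$ is at least $\frac12e^{n(H(L)-\gamma)}$.

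For $x\in T$ with mean $\bar x$, let $z_v=x_v-\bar x$. If $|B|=\beta n$, then
\begin{align*}
z(B)&\geq(1-\beta)\sum_{j\leq\beta n}x_{(j)}-\beta\sum_{j>\beta n}x_{(j)}\\
&\geq-E_L(B)-2\gamma n\beta(1-\beta)\ \geq\ -(1+2\gamma/a)E_L(B)\ .
\end{align*}
Thus $z\in(1+2\gamma/a)K_n(L)$. The map $(z,\bar x)\mapsto x$ has Jacobian $n$, and therefore
$$\tfrac12e^{n(H(L)-\gamma)}\leq n\,\big(L'(1)-L'(0)\big)\,(1+2\gamma/a)^{n-1}\vol K_n(L)\ .$$
Let $n\to\infty$, and then $\gamma\to0$.
\end{proof}

The matching upper bound tolerates additive errors, which will absorb the mixed currencies.

\begin{proposition}\label{prop:upper}
Let $f$ be a log-concave probability density that is supported on a compact interval and continuous on it, and suppose that $A=-\int_0^1\log f(L'(p))\,dp$ is finite. For every $\gamma>0$ there is $\eta>0$ such that the following holds for all large $n$. If $P\subseteq\R^V$ is a compact set of vectors with a common sum, and every $b\in P$ satisfies
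$$|b(V)-nL(1)|\leq\eta n\ ,\qquad b(B)\geq nL(|B|/n)-\eta n\quad\text{for all }B\subseteq V\ ,$$
then $\vol P\leq e^{n(A+\gamma)}$.
\end{proposition}

\begin{proof}
For $\Lambda\geq1$ let $\varphi(x)=\inf_y\big(-\log f(y)+\Lambda|x-y|\big)$. This function is convex and $\Lambda$-Lipschitz, and $f\leq e^{-\varphi}\leq\max f$. As $\Lambda\to\infty$, the integrable function $e^{-\varphi}$ decreases to $f$. Fix $\Lambda$ such that $\int e^{-\varphi}\leq e^{\gamma/3}$, and put $\eta=\gamma/(9\Lambda)$.

Let $b\in P$, and choose subgradients $-\Lambda\leq\xi_1\leq\dots\leq\xi_n\leq\Lambda$ of $\varphi$ at $b_{(1)},\dots,b_{(n)}$. The sums $S_j=\sum_{i\leq j}(b_{(i)}-y_i)$ satisfy $S_j\geq-\eta n$ and $|S_n|\leq\eta n$. Summing by parts,
\begin{align*}
\sum_j\big(\varphi(b_{(j)})-\varphi(y_j)\big)&\leq\sum_j\xi_j(b_{(j)}-y_j)\\
&=\xi_nS_n-\sum_{j<n}(\xi_{j+1}-\xi_j)S_j\ \leq\ 3\Lambda\eta n\ .
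\end{align*}
By Jensen's inequality, $\sum_j\varphi(y_j)\leq n\int_0^1\varphi(L')\leq nA$. So, for a fixed agent $v_0$ and every $b\in P$,
$$\prod_{v\neq v_0}e^{-\varphi(b_v)}\geq\frac{e^{-n(A+\gamma/3)}}{\max f}\ .$$
The integral of the left side over $\R^{n-1}$ is at most $e^{n\gamma/3}$. Hence $\vol P\leq e^{n(A+2\gamma/3)}\max f$, which suffices for large $n$.
\end{proof}

\subsection{Approaching the Limit}

We are now ready for the main theorem.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there are $r$, $n_0$ and $\lambda>0$ with the following property. Consider walk minting of order $r$ on a trust graph with any number of sybils, and assume:
\begin{itemize}
\item There are $n\geq n_0$ genuine agents.
\item The genuine part $W^\circ$ is a $\lambda$-expander.
\end{itemize}
Then, at every time $t>0$, every residual network has positive volume and satisfies
$$\bar\rho\leq\Big(\frac89+\varepsilon\Big)\frac1t\ .$$
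Furthermore, the net payments from sybils to genuine agents up to time $t$ are at most $2gt$.
\end{theorem}

The proof removes a small amount of money from the currencies of walks on two agents. The resulting loss of volume bounds the failure rate along the edges of the trust graph, and expansion transfers this bound to the average over all pairs.

\begin{proof}
The last claim is Observation~\ref{ob:sybil}. For the rest, by scaling we may assume $t=1$. We also assume $\varepsilon\leq1$.

\emph{Choosing the order.} Since $(L^*)''(p)=\frac32(1-p)^{-1/2}$, as $\delta\downarrow0$ we have
$$H(L^*)-H(L^*-\delta p^2)=-\int_0^1\log\Big(1-\frac{4\delta}3\sqrt{1-p}\Big)dp=\frac89\,\delta+O(\delta^2)\ .$$
Fix $\delta\in(0,1/4)$ for which this is less than $(8/9+\varepsilon/4)\delta$. The function $L_r''$ is at least $\sum_{m\leq r}m(m-1)\ell_mp^{m-2}$. These partial sums are at least $3/2$ and increase to $(L^*)''$. By monotone convergence, we can fix $r$ such that the polynomial $L=L_r-\delta p^2$ satisfies
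\begin{equation}\label{eq:entropy}
H(L^*)-H(L)\leq(8/9+\varepsilon/4)\,\delta\ .
\end{equation}
Note that $L''\geq1$. Put $\gamma=\varepsilon\delta/8$. Below, $\lambda$ is sufficiently small and then $n_0\geq1/\lambda$ is sufficiently large, in terms of $\varepsilon$, $\delta$ and $r$ only. Let $c$ be the supply of a residual network.

\emph{The volume of the residual network.} Let $b\in P(c)$. By Observation~\ref{ob:sybil} and Proposition~\ref{prop:walk}, $|b(V)-n|\leq2g\leq4\lambda n$. A set $B$ of size $\beta n$ holds all coins of the walks that stay in $B$. So, by Proposition~\ref{prop:walk} and \eqref{eq:weights},
$$b(B)\geq n\sum_mw_m\pi_m(B)\geq nL^*(\beta)-2r^2\lambda n\ .$$
We apply Proposition~\ref{prop:upper} to $L^*$ and $f^*$. As $f^*((L^*)'(p))=\frac23\sqrt{1-p}=1/(L^*)''(p)$, we have $A=H(L^*)$. Hence
\begin{equation}\label{eq:up}
\log Z(c)\leq n\big(H(L^*)+\gamma\big)\ .
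\end{equation}

\emph{The volume after removing coins.} Let $c'$ be obtained from $c$ by removing $\delta W_{uv}$ coins from the currency of each walk $(u,v)$ with $u,v\in V$. Let $c''$ be obtained from $c'$ by removing all mixed coins. Thus $c''$ consists of the pure currencies, minted with weights $w''_2=w_2-\delta$ and $w''_m=w_m$ for $m\geq3$. These weights are the coefficients of $L$. Let $x_v$ be the amount of $c''$ minted by $v$. By Proposition~\ref{prop:walk}, every $B\subseteq V$ satisfies
$$x(B)-\sum_{i:\,V^i\subseteq B}c''_i=n\sum_mw''_m\chi_m(B)\geq(1-5r^2\lambda)E_L(B)\ .$$
By \eqref{eq:poly}, $P(c'')$ therefore contains $x+(1-5r^2\lambda)K_n(L)$. Proposition~\ref{prop:lower} now gives
\begin{equation}\label{eq:low}
\log Z(c')\geq\log Z(c'')\geq n\big(H(L)-\gamma\big)\ .
\end{equation}
In particular, $Z(c)\geq Z(c')>0$.

\emph{Comparing the volumes.} By Proposition~\ref{prop:basic}(b), the currency of a genuine walk $(u,v)$ has scarcity $\rho(u,v)$ at $c$. As $\log Z$ is concave,
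$$\delta\sum_{u,v\in V}W_{uv}\,\rho(u,v)=\nabla\log Z(c)\cdot(c-c')\leq\log Z(c)-\log Z(c')\ .$$
Since $\rho(v,v)=0$, we may replace $W$ by $W^\circ$ on the left. Using \eqref{eq:entropy}, \eqref{eq:up} and \eqref{eq:low}, we obtain
$$\sum_{u,v\in V}W^\circ_{uv}\,\rho(u,v)\leq n\Big(\frac89+\frac\varepsilon2\Big)\ .$$
Finally, by Proposition~\ref{prop:basic}(c),
$$\bar\rho\leq\frac{n}{(1-\lambda)(n-1)}\Big(\frac89+\frac\varepsilon2\Big)\leq\frac89+\varepsilon\ ,$$
as required.
\end{proof}

A residual network has at most $(1+4\lambda)t$ coins per agent. By Theorem~\ref{thm:limit}, the constant $8/9$ thus cannot be lowered, even by a central authority that knows who is genuine and may impose any permitted set of balances on the same money.

\begin{remark}
The advantage over a single currency is not confined to infinitesimal payments. By Proposition~\ref{prop:basic}(a), the average failure probability in Theorem~\ref{thm:main} is at most $(8/9+\varepsilon)s/t$ for every $s$. In a single currency with $nt$ coins it is at least $1-e^{-x}\geq x-x^2/2$, where $x=(1-1/n)s/t$. With $\varepsilon=1/100$ and $n$ large, the network is therefore strictly better for every $0<s\leq t/5$.
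\end{remark}

\subsection{Examples}

The following examples have no sybils. They illustrate where the gain comes from.

\begin{example}[Three agents]
Let three agents share a currency with $a$ coins, and let the three pairs have currencies with $x_1,x_2,x_3$ coins. Then
$$Z=\tfrac12a^2+a(x_1+x_2+x_3)+x_1x_2+x_1x_3+x_2x_3\ .$$
For $a=2$ and $x_1=x_2=x_3=1$, every pair has failure rate $4/11$. Merging the five coins into a single currency raises it to $2/5$.
\end{example}

\begin{example}[Complete trust]
Let $W=J$, which is a $\lambda$-expander for every $\lambda$. By symmetry all pairs have the same failure rate. So, for large $n$, Theorem~\ref{thm:main} gives $\rho(u,v)\leq(8/9+\varepsilon)/t$ for \emph{every} pair, and for small $\varepsilon$ a full merger makes every pair worse off.
\end{example}

\begin{example}[Communities of at most three]
Most of the gain is already available with very small communities. Take $W=J$, and replace the weights by $w_3=1$ and $w_2=\delta=0.001$, so that one step gives $1+\delta$ coins per agent. Then $P(c)$ is a translate of $K_n(p^3+\delta p^2)$.

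Let $f$ be the density proportional to $e^{-\theta x}$ on $[0,3]$ that has mean $1$. This means that $1/\theta-3/(e^{3\theta}-1)=1$, which gives $0<\theta<0.72$. Let $\tilde L$ be the Lorenz curve of $f$. The function $\tilde L-p^3$ has double zeros at $0$ and $1$, and is positive just to the right of $0$. Its second derivative is strictly convex, because $1/\tilde L''$ is positive, affine and nonconstant. By Rolle's theorem it has no other zeros. So $K_n(p^3)\supseteq K_n(\tilde L)$, and Proposition~\ref{prop:lower} applies with $H(\tilde L)=\theta+\log((1-e^{-3\theta})/\theta)$.

For $p^3+\delta p^2$, apply Proposition~\ref{prop:upper} with the density proportional to $e^{-\theta x}$ on $[0,3+2\delta]$. Here $A=\theta(1+\delta)+\log((1-e^{-(3+2\delta)\theta})/\theta)$. Comparing the two volumes as before,
$$\limsup_{n\to\infty}\bar\rho\leq\frac{A-H(\tilde L)}{\delta}\leq\theta+\frac{2\theta}{e^{3\theta}-1}=\frac{2+\theta}{3}\ .$$
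After rescaling to $t$ coins per agent, every pair has failure rate below $0.91/t$ for large $n$.
\end{example}

\section{Outlook}\label{section:outlook}

In the random-trade model, small payments do not give communities on a well-connected trust graph a reason to merge into one. Myopic minting matches a single currency within each community. Walk minting improves on it on average over all pairs, comes arbitrarily close to the best rate of any monetary system, and bounds the spending of sybils by the trust they have obtained.

\subsection{Other Settings}

We mention several questions that our results do not cover:

\begin{itemize}
\item \textbf{Other patterns of trade:}
We assumed symmetric requests and evaluated each supply in its steady state. Persistent trade imbalances lead to nonuniform steady states, and the optimal community sizes may then be different. The same may be true for payments comparable in size to the average balance.

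\item \textbf{Active sybils:}
Our bound on sybil spending holds for any behavior. Our bound on failures allows sybils to keep any coins they can hold, but it does not cover sybils that continue to trade in order to keep the system away from its steady state.

\item \textbf{Growing trust graphs:}
We held the trust graph fixed. When agents join and leave, old currencies remain in circulation, and it would be useful to know how fast the graph may change while liquidity stays close to optimal.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{afwz}
N.~Alon, U.~Feige, A.~Wigderson, and D.~Zuckerman.
Derandomized graph products.
\emph{Computational Complexity}, 5:60--75, 1995.

\bibitem{dggp}
P.~Dandekar, A.~Goel, R.~Govindan, and I.~Post.
Liquidity in credit networks: A little trust goes a long way.
In \emph{Proceedings of EC}, 2011. arXiv:1007.0515.

\bibitem{dy}
A.~Dr\u{a}gulescu and V.~M. Yakovenko.
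Statistical mechanics of money.
\emph{European Physical Journal B}, 17:723--729, 2000.

\bibitem{foster}
R.~M. Foster.
The average impedance of an electrical network.
In \emph{Contributions to Applied Mechanics (Reissner Anniversary Volume)}, pages 333--340, 1949.

\bibitem{gkrz}
A.~Goel, S.~Khanna, S.~Raghvendra, and H.~Zhang.
Connectivity in random forests and credit networks.
In \emph{Proceedings of SODA}, 2015.

\bibitem{gr}
A.~Goel and G.~Ramseyer.
Continuous credit networks and layer 2 blockchains: Monotonicity and sampling.
In \emph{Proceedings of EC}, 2020. arXiv:2004.06167.

\bibitem{hl}
J.~L. Hodges and E.~L. Lehmann.
The efficiency of some nonparametric competitors of the $t$-test.
\emph{Annals of Mathematical Statistics}, 27:324--335, 1956.

\bibitem{kfh}
I.~A. Kash, E.~J. Friedman, and J.~Y. Halpern.
Optimizing scrip systems: Efficiency, crashes, hoarders, and altruists.
In \emph{Proceedings of EC}, 2007. arXiv:0705.4110.

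\bibitem{pick}
R.~Pickhardt.
A mathematical theory of payment channel networks.
arXiv:2601.04835, 2026.

\bibitem{post}
A.~Postnikov.
Permutohedra, associahedra, and beyond.
\emph{International Mathematics Research Notices}, 2009(6):1026--1106, 2009.

\bibitem{rgm}
G.~Ramseyer, A.~Goel, and D.~Mazi\`eres.
Liquidity in credit networks with constrained agents.
In \emph{Proceedings of The Web Conference}, 2020. arXiv:1910.02194.

\bibitem{schneider}
R.~Schneider.
\emph{Convex Bodies: The Brunn--Minkowski Theory}.
Cambridge University Press, second edition, 2014.

\bibitem{sst}
G.~Shahaf, E.~Shapiro, and N.~Talmon.
Egalitarian and just digital currency networks.
arXiv:2005.14631, 2020.

\bibitem{wynn}
H.~P. Wynn.
The sequential generation of $D$-optimum experimental designs.
\emph{Annals of Mathematical Statistics}, 41:1655--1664, 1970.

\bibitem{sybilguard}
H.~Yu, M.~Kaminsky, P.~B. Gibbons, and A.~Flaxman.
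SybilGuard: Defending against sybil attacks via social networks.
In \emph{Proceedings of SIGCOMM}, 2006.

\end{thebibliography}

\end{document}
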